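# The Loop Expansion for the Mean Number of Metastable States in Short-Range Spin Glasses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mean number $\langle\mathcal N\rangle$ of metastable states of Ising spin glasses with independent centered Gaussian couplings and large connectivity $z$. The correlations between the flip costs of distinct spins are assumed to be $O(1/z)$, with bounded sum at each site. For every such interaction pattern and every system size $N$, we prove that $N^{-1}\ln\langle\mathcal N\rangle$ equals a mean-field term plus a log-determinant, up to an error $O(z^{-2})$. If all sites are equivalent, we prove the loop expansion to every order, with error $O(z^{-L-1})$ after $L$ loops. For $p$-spin models in which all neighbors of a spin carry equal weight, the coefficient of $1/z$ depends on the geometry of the pattern. For $p\ge3$ it is always smaller than the value predicted by de Oliveira, Fontanari and Stadler.

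## 1. Introduction

A spin glass defines a random landscape on the configurations $x\in\{\pm1\}^N$. A configuration is *metastable* if no single spin flip lowers its energy, and the number $\mathcal N$ of such configurations is a basic measure of ruggedness. We consider Hamiltonians

$$\mathcal H(x)=\sum_{S\in\mathsf P}J_S\prod_{i\in S}x_i ,\tag{1}$$

where the interaction pattern $\mathsf P$ is a family of sets of sites and the $J_S$ are independent centered Gaussian variables.

For infinite-range interactions of order $p$, the mean $\langle\mathcal N\rangle$ grows like $e^{\alpha_0N}$. The exponent was calculated in [2, 3] for $p=2$ and in [4] for general $p$. Proofs were given by Addario-Berry, Devroye, Lugosi and Oliveira [5] for $p=2$ and by McKenna and Wu [6] for mixed models. In these models the flip costs become independent after conditioning on a fixed number of Gaussian variables. This reduction is not available on a lattice.

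For short-range models with $p=2$, corrections in the inverse connectivity $1/z$ were calculated by Tanaka and Edwards [2] and by Bray and Moore [7]. De Oliveira, Fontanari and Stadler [1] extended the method of [2] to all $p$. Treating patterns of equal connectivity as equivalent, they arrived at

$$\lim_{N\to\infty}\frac1N\ln\langle\mathcal N\rangle=\alpha_0+\frac{\alpha_1^*}{z}+O(z^{-2}),\qquad \alpha_1^*=\frac{p^2t^4}{(p-1)^2}+\frac{(p-2)t^2}{2}.\tag{2}$$

Here $t=(p-1)e^{-t^2}/(\sqrt\pi\,\mathrm{erfc}(-t))$ and $\alpha_0=\ln\mathrm{erfc}(-t)-t^2/(p-1)$. Waclaw and Burda [8] later wrote a diagram series for pair interactions on any graph and extrapolated it numerically. These short-range calculations come without proved error bounds. Among rigorous tools, log-concavity is known to justify mean-field approximations at leading order [9]. Gaussian correlation inequalities give lower bounds for orthant probabilities of the kind that arise here [10, 11].

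We prove an expansion whose error bounds are uniform in $N$ and in the pattern, under the bounds (3) below. Theorem 1 reaches the accuracy $O(z^{-2})$ without any symmetry, and the connectivity may vary from site to site. Theorem 2 reaches every order in $1/z$ when all sites are equivalent. The results also correct (2): the second term of $\alpha_1^*$ is spurious, and the first must be replaced by a spectral average that depends on the pattern.

The form of the series is that of the classical linked-cluster expansion [12], and our contribution is the control of its remainder. The general strategy is to insert concentration estimates into exact equations for the cumulants, as is done in random matrix theory [13]. The obstacles here are that the stability constraints are discontinuous and that the covariance of the flip costs can be singular, as it is on bipartite lattices.

Section 2 defines the models and states the two theorems. Section 3 contains the estimates common to both proofs, which are completed in sections 4 and 5. In section 6 we compare different interaction patterns, and section 7 concludes.

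## 2. Short-Range $p$-spin Models

Assume that $\sigma_i^2=\sum_{S\ni i}\langle J_S^2\rangle>0$ for all $i$. Write the cost of flipping $x_i$ as $2\sigma_i\lambda_i$. For each $x$, the vector $\lambda$ of *stabilities* is centered Gaussian with covariance $I+A$, where

$$A_{ii}=0,\qquad A_{ij}=\frac1{\sigma_i\sigma_j}\sum_{S\ni i,j}\langle J_S^2\rangle\quad(i\neq j).$$

Thus $\langle\mathcal N\rangle=2^N\,\mathbb P(\lambda\ge0)$, with vector inequalities read coordinatewise. Our standing assumption is that, for a fixed $b$ and some $z\ge1$,

$$0\le A_{ij}\le b/z,\qquad \sum_jA_{ij}\le b .\tag{3}$$

The spectrum of $A$ then lies in $[-1,b]$, and its columns have Euclidean norm at most $b/\sqrt z$. We distinguish three special classes.

* A model is *regular* if all interactions have order $p\ge2$ and $\sigma_i$ does not depend on $i$. All row sums of $A$ then equal $p-1$, and we take $b=p-1$.
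* It is *uniform* if it is regular and every nonzero $A_{ij}$ equals $(p-1)/z$. Each spin then has exactly $z$ neighbors of equal weight, as in the calculation of [1].
* It is *homogeneous* if the permutations that preserve $A$ act transitively on the sites. Translation invariant models on periodic lattices are homogeneous.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put $M=\varphi/\Phi$. We use the standard facts that $M'(x)=-M(x)(x+M(x))$ and $-1<M'<0$.

Let $0\le u\le1$. For any diagonal matrix $\Theta$ with entries in $[c,1-c]$ we have $\Theta^{-1}+uA\succeq cI$. Hence, in operator norm,

$$\|(I+u\Theta A)^{-1}\|\le c^{-2}.\tag{4}$$

For $h\in\mathbb R^N$ consider the mean-field equations

$$s_i=M(\tau_i),\qquad \tau=h+uAs .\tag{5}$$

Brouwer's theorem gives a solution with $0\le s_i\le M(h_i)$. By (4) and the mean value theorem it is unique. By the implicit function theorem it is analytic in $(u,h)$. Put

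$$\theta_i=-M'(\tau_i),\qquad\Theta=\mathrm{diag}(\theta_i),\qquad R=uA(I+u\Theta A)^{-1},$$

and define

$$\Sigma_0(u,h)=\sum_i\ln\Phi(\tau_i)-\frac u2\,s\cdot As,\qquad \Sigma_1(u,h)=-\frac12\ln\det(I+u\Theta A),$$

$$\Sigma_\ell(u,h)=\sum_\Gamma\frac1{|\mathrm{Aut}\,\Gamma|}\sum_{(i_v)}\ \prod_{v}M^{(\deg v-1)}(\tau_{i_v})\prod_{\{v,w\}}R_{i_vi_w}\qquad(\ell\ge2).\tag{6}$$

In (6), $\Gamma$ runs over the finitely many connected multigraphs with minimum degree at least three and cycle rank $\ell$. The cycle rank is the number of edges minus the number of vertices plus one. Self-loops are allowed, and automorphisms act on half-edges. The inner sum assigns a site $i_v$ to each vertex $v$, and the last product is over edges. When no arguments are shown, $\Sigma_\ell$ means $\Sigma_\ell(1,0)$.

**Theorem 1.** *There is a constant $C$, depending only on $b$, such that every model satisfying (3) obeys*

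$$\big|\ln\langle\mathcal N\rangle-N\ln2-\Sigma_0-\Sigma_1\big|\le CNz^{-2}.$$

**Theorem 2.** *For each $L\ge0$ there is a constant $C$, depending only on $b$ and $L$, such that every homogeneous model satisfying (3) obeys $|\Sigma_L|\le CNz^{-L}$ and*

$$\Big|\ln\langle\mathcal N\rangle-N\ln2-\sum_{\ell=0}^L\Sigma_\ell\Big|\le CNz^{-L-1}.$$

No relation between $N$ and $z$ is required, and $I+A$ may be singular. Corollary 2 shows that the power of $z$ in Theorem 1 cannot be improved.

## 3. Correlations of the Stabilities

In this section $A$ is any symmetric matrix with zero diagonal that satisfies (3) and for which $V=I+A$ is positive definite. Let $a_i$ be its columns, let $e_i$ be the coordinate vectors, and set

$$F(h)=\mathbb P(\lambda+h\ge0),\qquad W=\ln F,\qquad m=\nabla W,\qquad\beta_i=h_i+a_i\cdot m .$$

For tensors, $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ are the norms of the array of entries. We write $\partial_v=v\cdot\nabla$ and $\partial_S=\prod_{j\in S}\partial_j$.

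Constants may depend on $b$, on a bound $B$ for $h$, and on the orders of derivatives and expansions. They never depend on $N$, $z$, or the smallest eigenvalue of $V$. Lemmas 1–4 are asserted for $z$ above a threshold that depends on the same data as the constants.

### 3.1. Bounds on single derivatives

Conditioning on $\lambda_i$ gives

$$\partial_iF(h)=\varphi(h_i)\,\mathbb P\big(\lambda_j-A_{ij}\lambda_i+h_j-A_{ij}h_i\ge0\ \text{ for all }j\ne i\big).$$

So $\partial_iF/\varphi(h_i)$ is constant in the direction $e_i+a_i$. Together with $F(h)=\int_0^\infty\partial_iF(h-ye_i)\,dy$, this yields two exact identities:

$$(\partial_i+h_i+\partial_{a_i})\,\partial_iF=0,\tag{7}$$

$$F(h)=\int_0^\infty e^{h_iy-y^2/2}\,\partial_iF(h+ya_i)\,dy.\tag{8}$$

**Lemma 1.** *If $h_i\ge-B$ for all $i$, then $|\partial^\kappa F(h)|\le C(1+\|h\|_\infty)^nF(h)$ for every multi-index $\kappa$ of order $n$.*

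*Proof.* First let $\partial^\kappa=\partial_S$. Then $\partial_SF(h)$ is the density of $\lambda_S$ at $-h_S$, multiplied by the conditional probability of the remaining constraints.

Move the conditioning point to $-h_S+V_{SS}w$, with $w\in[0,1]^S$. The entries of $V$ are nonnegative, so the constraints in $S$ hold at this point. The conditional mean of $\lambda_{S^c}$ increases by $V_{S^cS}w\ge0$, and its covariance is unchanged. Therefore

$$F(h)\ge\partial_SF(h)\,\det V_{SS}\int_{[0,1]^S}e^{h_S\cdot w-w\cdot V_{SS}w/2}\,dw\ge c\,\partial_SF(h)\ge0.$$

We used that $\frac12I\preceq V_{SS}\preceq\frac32I$ for $z\ge2nb$.

For general $\kappa$ we use induction on $n$ and, for fixed $n$, downward induction on the size of the support of $\kappa$. If $\kappa_i\ge2$, then (7) gives

$$\partial^\kappa F=-h_i\,\partial^{\kappa-e_i}F-(\kappa_i-2)\,\partial^{\kappa-2e_i}F-\sum_jA_{ij}\,\partial^{\kappa-e_i+e_j}F .$$

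The first two terms have lower order. Terms with $j$ outside the support of $\kappa$ have larger support and total coefficient at most $b$. The other terms have the same order and support as $\kappa$, and total coefficient at most $nb/z\le\frac12$. They are absorbed on the left after taking the maximum over all $\kappa$ with this order and support. ∎

### 3.2. Bounds on derivative tensors

**Lemma 2.** *Let $n\ge2$, $K>0$ and $\|h\|_\infty\le B$. Then $\nabla^nW(h)=T+E$, where*

$$\|T(v,\cdot)\|_2\le C\|v\|_2\quad\text{for all }v\in\mathbb R^N,\qquad\|E\|_\infty\le Cz^{-K}.$$

*Proof.* Let $X$ be $\lambda+h$ conditioned to be nonnegative, and let $\mathbb E$ denote its expectation. A Gaussian law with covariance $V\preceq(1+b)I$, conditioned on a convex set, satisfies the Brascamp–Lieb inequality [14]

$$\mathrm{Var}f(X)\le(1+b)\,\mathbb E\|\nabla f(X)\|_2^2.$$

We shall approximate the derivatives of $W$ by cumulants of smooth functions of $X$.

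*Step 1: cumulants.* This step is a standard iteration of the Poincaré inequality, applied to Appell polynomials (compare [15, 16]). Let $Y$ be a bounded random vector with $\mathrm{Var}f(Y)\le\rho\,\mathbb E\|\nabla f(Y)\|_2^2$ for all smooth $f$. Let $\mathcal K(\xi)=\ln\mathbb Ee^{\xi\cdot Y}$. For a symmetric tensor $U$ of order $r$, put

$$P_U(y)=U\cdot\nabla_\xi^r\,e^{\xi\cdot y-\mathcal K(\xi)}\big|_{\xi=0}.$$

For $r\ge1$ we have $\mathbb EP_U(Y)=0$ and $\partial_lP_U=rP_{U(e_l,\cdot)}$. By induction, $\mathbb EP_U(Y)^2\le\rho^r(r!)^2\|U\|_2^2$. Also $\mathbb E[(v\cdot Y)P_U(Y)]=\nabla^{r+1}\mathcal K(0)(v,U)$. The Cauchy–Schwarz inequality gives

$$\|\nabla^{r+1}\mathcal K(0)(v,\cdot)\|_2\le r!\,\rho^{(r+1)/2}\|v\|_2\qquad(r\ge1).\tag{9}$$

*Step 2: reduction to smooth observables.* Put $g_{j,0}=1$. Suppose that there are smooth functions $g_{j,k}$, $1\le k\le n$, with $C^1$ norms at most $\Lambda$, where $\Lambda\ge1$, such that

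$$\Big|\frac{\partial^\kappa F(h)}{F(h)}-\mathbb E\prod_jg_{j,\kappa_j}(X_j)\Big|\le Cz^{-K}\qquad(|\kappa|\le n).\tag{10}$$

We claim that the lemma then holds with $C\Lambda^{n^2}$ in place of $C$ in the bound for $T$.

For $1\le k\le n$, let $Y_{j,k}$ be the coefficient of $w^k$ in $\ln\sum_{l\le n}g_{j,l}(X_j)w^l/l!$. The map $X\mapsto Y$ is $C\Lambda^n$-Lipschitz, so Step 1 applies with $\rho=C\Lambda^{2n}$. Let $T$ be the $n$th derivative at $w=0$ of $\mathcal K((w_j^k)_{j,k})$.

The entries of $T$ and of $\nabla^nW$ are the same polynomials in the two sets of moments compared in (10). These moments are bounded by Lemma 1. Hence $\|\nabla^nW-T\|_\infty\le Cz^{-K}$.

By the chain rule, $T$ is a sum over partitions of its $n$ arguments. A term vanishes unless the indices within each block agree. In that case it is the joint cumulant of the variables $k!\,Y_{j,k}$, one for each block, where $k$ is the size of the block and $j$ is its index. There are three cases.

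* The one-block term is a diagonal tensor with entries $O(\Lambda^n)$.
* If the first argument forms a block by itself, (9) applies directly.
* Otherwise, the squared norm of the term contracted with $v$ is at most $C\sum_jv_j^2\|\nabla^{r+1}\mathcal K(0)(e_{j,k},\cdot)\|_2^2$ for some $k$ and some $1\le r<n$. Again (9) applies.

This proves the claim.

*Step 3: construction of the observables.* Fix $L\ge n$ and $0<\delta\le1$. Choose smooth functions $q_r$ supported in $(0,1)$ with

$$\int q_r(y)\,\frac{y^{r'}}{r'!}\,dy=\mathbf 1_{r=r'}\qquad(0\le r,r'<L).$$

Put $\omega_j(y)=e^{\beta_jy-y^2/2}$, with $\beta_j$ evaluated at the given point $h$. By Lemma 1, $\beta_j$ is bounded. Define bounded coefficients $c_{jkr}$ by $(-\partial_y)^{k-1}(\omega_jf)(0)=\sum_{r<k}c_{jkr}f^{(r)}(0)$, and set

$$g_{j,k}(y)=\omega_j(y)^{-1}\sum_{r<k}c_{jkr}\,\delta^{-r-1}q_r(y/\delta).$$

We may take $\Lambda=C\delta^{-n-1}$, and $\int|g_{j,k}|\le C\delta^{1-k}$. Taylor's formula gives

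$$\Big|(-\partial_y)^{k-1}f(0)-\int g_{j,k}f\Big|\le C\delta^{L+1-k}\sup_{[0,1]}\big|(f/\omega_j)^{(L)}\big| .\tag{11}$$

Let $S$ be the support of $\kappa$. The density of $X_S$ at $y\ge0$ is $\partial_SF(h-y)/F(h)$. Applying $\prod_{j\in S}(-\partial_{y_j})^{\kappa_j-1}$ to it at $y=0$ gives $\partial^\kappa F(h)/F(h)$. We use (11) to replace these derivatives by integrals, one variable at a time.

To estimate the errors, put $D_j=\partial_{a_j}-a_j\cdot m(h)$, with $m(h)$ held fixed. If $\kappa'_j=0$, then by (7) the function $f=\partial^{\kappa'}\partial_jF$ is annihilated by $\partial_j+h_j+\partial_{a_j}$. So is every $D_j^lf$, because $A_{jj}=0$. It follows that

$$\partial_{y_j}^L\big[\omega_j(y_j)^{-1}f(h-y)\big]=\omega_j(y_j)^{-1}(D_j^Lf)(h-y).$$

Since $F(h-y)\le F(h)$, the left side of (10) is at most $C\delta^{L-n}\Delta$, where

$$\Delta=\sup\frac{|D_j^L\,\partial^{\kappa'}\partial_jF(h-y)|}{F(h-y)} .$$

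The supremum is over $j\in S$, $y\in[0,1]^S$ and $|\kappa'|<n$.

*Step 4: two choices of $\delta$.* Lemma 1 and $\|a_j\|_1\le b$ give $\Delta\le C$. Take $\delta=z^{-1/(4n^2(n+1))}$ and $L$ large. Then (10) holds. By Step 2 we obtain a weak form of the lemma, for all $n,K,B$, with $Cz^{1/4}$ in the bound for $T$.

We use the weak form to improve the bound on $\Delta$. Expand the quotient in $\Delta$ as a sum, over partitions of the derivatives, of products of derivatives of $W$ at $h-y$.

* A block without $D_j$ contributes $O(1)$ by Lemma 1.
* A block of size at least two that contains $l\ge1$ copies of $D_j$ contributes $O(z^{1/4-l/2})=O(z^{-l/4})$.
* A block consisting of one $D_j$ contributes $a_j\cdot(m(h-y)-m(h))$. This is $O(z^{-1/4})$ by the weak bound on the Hessian.

Hence $\Delta\le Cz^{-L/4}$. We can therefore repeat the construction with $\delta=1$ and $L\ge\max(n,4K)$. Now (10) holds with $\Lambda\le C$, and Step 2 proves the lemma. ∎

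For a smooth function $f$ of $h$ and $\gamma\ge0$, we write $f=\mathcal O(z^{-\gamma})$ if, for every $n\ge0$ and every $K$,

$$\nabla^nf(h)=T+E,\qquad\|T\|_2\le C_{n,K}\,z^{-\gamma},\qquad\|E\|_\infty\le C_{n,K}\,z^{-K}.\tag{12}$$

Such bounds are uniform in site indices and, in this section, in $\|h\|_\infty\le B$. The ordinary symbol $O$ refers to values only. For any tensor $U$, (12) implies

$$|U\cdot\nabla^nf|\le C\big(z^{-\gamma}\|U\|_2+z^{-K}\|U\|_1\big).$$

The product and chain rules show that $\mathcal O$ bounds multiply, and that smooth functions of $\mathcal O(1)$ quantities are $\mathcal O(1)$. Passing from a family $(f_j)$ to $a_i\cdot f$ preserves the order. Applying $\partial_{a_i}$ gains a factor $z^{-1/2}$. By Lemmas 1 and 2,

$$m_i,\ \beta_i=\mathcal O(1),\qquad\partial_{a_i}^kW=\mathcal O(z^{-k/2})\quad(k\ge2).\tag{13}$$

### 3.3. The self-consistency equation

For a family $f=(f_j)$ of functions of $h$, define $\mathcal C_{i,r}[f]$ through the formal series

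$$\sum_{r\ge0}\hbar^r\mathcal C_{i,r}[f]=\exp\Big(\sum_{k\ge2}\frac{\hbar^{k-1}}{k!}\big[\partial_{a_i}^{k-1}(a_i\cdot f)\big]\frac{d^k}{dx^k}\Big)M(x)\Big|_{x=h_i+a_i\cdot f}.\tag{14}$$

Thus $\mathcal C_{i,r}[f]$ is a finite linear combination of terms

$$M^{(k)}(h_i+a_i\cdot f)\prod_q\partial_{a_i}^{r_q}(a_i\cdot f),\qquad r_q\ge1,\quad\sum_qr_q=r.\tag{15}$$

In particular, $\mathcal C_{i,0}[m]=M(\beta_i)$ and $\mathcal C_{i,1}[m]=\frac12M''(\beta_i)\,\partial_{a_i}^2W$. The next lemma is an analogue of Callen's identity for Ising models [17].

**Lemma 3.** *For every $L\ge0$,* $\ m_i=\sum_{r\le L}\mathcal C_{i,r}[m]+\mathcal O(z^{-(L+2)/2})$.

*Proof.* Write $a=a_i$ and put

$$\chi(y)=W(h+ya)-W(h)-y\,a\cdot m(h),\qquad\zeta(y)=m_i(h+ya)\,e^{\chi(y)}.$$

We first show that, for all $y\ge0$,

$$|\partial_h^\kappa\zeta^{(k)}(y)|\le Ce^{Cy}z^{-k/2}.\tag{16}$$

By Lemma 1, $m$ is bounded along the ray $h+ya$, so $\chi\le Cy$.

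If $y\le z$, then $\|h+ya\|_\infty\le B+b$. Lemmas 1 and 2 then bound $\partial_h^\kappa\partial_y^km_i(h+ya)$ and $\partial_h^\kappa\chi^{(k)}$ by $C(1+y)z^{-k/2}$, for every $k\ge0$. For $\chi'$ we use $\chi'(y)=\int_0^y\partial_a^2W(h+y'a)\,dy'$. This gives (16) for $y\le z$.

If $y>z$, Lemma 1 bounds the left side of (16) by $Ce^{Cy}$. This suffices because $1\le(y/z)^{k/2}$.

In (8), replace $h$ by $h+y'a$, which leaves $h_i$ unchanged, and divide by $F(h)e^{y'a\cdot m(h)}$. We get

$$e^{\chi(y')}=\int_0^\infty e^{\beta_iy-y^2/2}\,\zeta(y+y')\,dy.$$

Let $\mu_k=(e^\chi)^{(k)}(0)$, and note that $\Psi(x):=\int_0^\infty e^{xy-y^2/2}dy=1/M(x)$. Fix a large integer $k_0$. Differentiate $k<k_0$ times at $y'=0$ and expand $\zeta^{(k)}$ about $0$:

$$\mu_k=\sum_{l<k_0-k}\frac{\Psi^{(l)}(\beta_i)}{l!}\,\zeta^{(k+l)}(0)+\varepsilon_k .$$

By (16) and the integral form of the remainder, $\partial_h^\kappa\varepsilon_k=O(z^{-k_0/2})$ for each $\kappa$. Multiply by $M^{(k)}(\beta_i)/k!$ and sum over $k<k_0$. Since $M\Psi=1$, Leibniz's rule cancels all the $\zeta^{(j)}(0)$ except $\zeta(0)=m_i$. Therefore

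$$m_i=\sum_{k<k_0}\frac{M^{(k)}(\beta_i)}{k!}\,\mu_k+\varepsilon,\qquad\partial_h^\kappa\varepsilon=O(z^{-k_0/2}).$$

Each $\mu_k$ is a sum of products of factors $\partial_a^{j}W$ with $j\ge2$, whose orders add up to $k$. The resulting terms are those of (14), and a product of $q$ factors belongs to $\mathcal C_{i,k-q}[m]$. Terms with $k-q\le L$ have $k\le2L$. All other terms have $k\ge L+2$, so they are $\mathcal O(z^{-(L+2)/2})$ by (13). For a given $K$ in (12), it remains to take $k_0>2\max(K,L)$. ∎

## 4. The One-Loop Formula

We now prove Theorem 1. Slepian's inequality [18] says that Gaussian orthant probabilities increase with the off-diagonal covariances. Hence $1\le\langle\mathcal N\rangle\le2^N$. Also $\Sigma_0,\Sigma_1=O(N)$, so we may assume that $z$ is large.

**Interpolation.** Let $s,\tau,\Theta$ belong to the solution of (5) at $(u,h)=(1,0)$. Then $0\le\tau_i\le b$, so $\theta_i\in[c,1-c]$. The same $s$ and $\tau$ solve (5) at $(u,h_u)$, where $h_u=(1-u)\tau$.

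For $u<1$ we apply section 3 to the matrix $uA$. In this section and the next, $a_i$ denotes a column of $uA$, and $F_u$, $W=W_u$, $m$, $\beta$ refer to the covariance $I+uA$. They are evaluated at $h_u$. All bounds are uniform in $u$.

Write $H=\nabla^2W$. The Gaussian heat equation $\partial_uF_u=\frac12\sum A_{ij}\partial_i\partial_jF_u$ becomes

$$\partial_uW=\frac12\sum_{i,j}A_{ij}\,(\partial_im_j+m_im_j).\tag{17}$$

Put $\eta=m-s$. Since $dh_u/du=-As$,

$$\frac d{du}W_u(h_u)=-\frac12\,s\cdot As+\frac12\,\eta\cdot A\eta+\frac12\,\mathrm{tr}(AH).\tag{18}$$

Moreover, $W_0(h_0)=\sum_i\ln\Phi(\tau_i)$. As $u\uparrow1$, $W_u(h_u)$ tends to $\ln\mathbb P(\lambda\ge0)$, because the boundary of the orthant has probability zero even when $I+A$ is singular.

Let $G=A(I+u\Theta A)^{-1}$, so that $\mathrm{tr}(\Theta G)=\frac d{du}\ln\det(I+u\Theta A)$. By (18), it is enough to prove

$$\|\eta\|_2^2=O(Nz^{-2}),\qquad\mathrm{tr}(AH)=-\mathrm{tr}(\Theta G)+O(Nz^{-2}).\tag{19}$$

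**First derivatives.** We have $\beta-\tau=uA\eta$. Lemma 3 with $L=0$ gives

$$\eta_i=M(\beta_i)-M(\tau_i)+O(1/z)=-\tilde\theta_i\,(uA\eta)_i+O(1/z),$$

where $\tilde\theta_i$ is bounded away from $0$ and $1$. By (4), $\|\eta\|_2=O(\sqrt N/z)$. This proves the first part of (19), and also gives

$$\|\beta-\tau\|_1=O(N/z).\tag{20}$$

**A polynomial inverse.** To use Lemma 2 we need test vectors whose $\ell^1$ norms are polynomial in $z$. The matrix $G_0=I-(I+u\Theta A)/(1+b)$ is conjugate, by $\Theta^{1/2}$, to a symmetric matrix with spectrum in $[0,1-c']$. Its absolute row and column sums are at most $2$.

Given $\gamma$, put $Q=(1+b)^{-1}\sum_{l<k}G_0^l$ and $\mathcal E=G_0^k$, with $k$ a sufficiently large multiple of $\ln z$. Then

$$Q(I+u\Theta A)=I-\mathcal E,\qquad\|Q\|\le C,\qquad\|\mathcal E\|\le z^{-\gamma},\tag{21}$$

and the absolute row and column sums of $Q$ and $\mathcal E$ are at most $z^C$.

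Here we take $\gamma=2$. All test vectors and tensors below have $\ell^1$ norm at most $z^C$. We choose $K$ afterwards, so large that the terms $E$ in Lemma 2 and in (12) contribute $O(z^{-2})$ per site.

Put $G'=AQ$ and $G''=AQ^2$. For $k=1,2$, the matrix $A(I+u\Theta A)^{-k}$ has the form $A+AZA$ with $\|Z\|\le C$. The matrices $G'$ and $G''$ differ from these by $O(z^{-2})$ in operator norm. Consequently their entries are $O(1/z)$, and their rows and columns have Euclidean norm $O(z^{-1/2})$.

**Second derivatives.** Let $r_i=G'e_i$. By Lemma 2, both $\partial_{a_i}^2W$ and $\partial_{r_i}\beta_i=G'_{ii}+H(a_i,r_i)$ are $O(1/z)$. Differentiate the case $L=1$ of Lemma 3 along $r_i$. With $c_i=\frac12M''(\beta_i)$, this gives

$$H(e_i,r_i)=M'(\beta_i)\big(G'_{ii}+H(a_i,r_i)\big)+c_i\nabla^3W(r_i,a_i,a_i)+O(z^{-2}).$$

We sum over $i$. By (20), replacing $M'(\beta_i)$ by $-\theta_i$ costs $O(Nz^{-2})$ in total. Furthermore,

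$$\sum_iH(e_i+\theta_ia_i,r_i)=\mathrm{tr}\big(A(I-\mathcal E)H\big)=\mathrm{tr}(AH)+O(Nz^{-2}),$$

since $H(e_i,A\mathcal Ee_i)=O(z^{-2})$. Thus

$$\mathrm{tr}(AH)=-\mathrm{tr}(\Theta G)+\sum_jc_j\nabla^3W(r_j,a_j,a_j)+O(Nz^{-2}).\tag{22}$$

**Third derivatives.** Lemma 2 bounds the sum in (22) only by $O(Nz^{-3/2})$, so we use Lemma 3 once more. By (21),

$$r_j=\sum_iG''_{ij}(e_i+\theta_ia_i)+G'\mathcal Ee_j .$$

Up to $O(Nz^{-2})$, the sum in (22) therefore equals $\sum_i\nabla^3W(e_i+\theta_ia_i,U_i)$, where

$$U_i=\sum_jc_jG''_{ij}\,a_j\otimes a_j=(uA)\,\mathrm{diag}_j(c_jG''_{ij})\,(uA).$$

This matrix satisfies

$$\|U_i\|_2\le b\Big(\sum_j(c_jG''_{ij})^2\|a_j\|_2^2\Big)^{1/2}=O(1/z).$$

Apply $U_i\cdot\nabla^2$ to the case $L=0$ of Lemma 3:

$$\nabla^3W(e_i+\theta_ia_i,U_i)=\big(M'(\beta_i)+\theta_i\big)\nabla^3W(a_i,U_i)+M''(\beta_i)\sum_jc_jG''_{ij}\,(\partial_{a_j}\beta_i)^2+O(z^{-2}).$$

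The first term on the right is $O(z^{-3/2}|\beta_i-\tau_i|)$. By (20), its sum over $i$ is $O(Nz^{-2})$.

For the second term, write $H=T+E$ as in Lemma 2. Then

$$\partial_{a_j}\beta_i=(a_i+uATa_i)_j+O(z^{-K}),\qquad\|a_i+uATa_i\|_2^2=O(1/z).$$

Since $G''_{ij}=O(1/z)$, the second term is $O(z^{-2})$.

So the sum in (22) is $O(Nz^{-2})$. This proves (19) and Theorem 1. ∎

## 5. Higher Orders

We now assume that the model is homogeneous and prove Theorem 2. We show that the truncated loop series nearly solves the equation of Lemma 3, and that this equation is stable. A separate estimate of the diagrams then gives the stated power of $z$.

### 5.1. The formal solution

Define the formal power series in $u$

$$\hat F=\exp\Big(\frac{\hbar u}2\sum_{i,j}A_{ij}\partial_i\partial_j\Big)\exp\Big(\hbar^{-1}\sum_i\ln\Phi(h_i)\Big),\qquad\hat W=\hbar\ln\hat F,\qquad\hat m=\nabla\hat W.$$

The linked-cluster theorem [12], used for this problem in [8], expresses $\hat W$ as a sum over all connected multigraphs $\Gamma$ with sites assigned to their vertices. A vertex of degree $k$ at site $i$ has weight $(\ln\Phi)^{(k)}(h_i)$. An edge has weight $uA_{ij}$. A graph of cycle rank $\ell$ carries the factor $\hbar^\ell/|\mathrm{Aut}\,\Gamma|$.

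The usual resummation identifies the coefficient of $\hbar^\ell$ with the Taylor series in $u$ of $\Sigma_\ell(u,h)$. Indeed, the sum over rooted trees solves (5), so attaching trees to a vertex replaces $h_i$ by $\tau_i$. The three cases are then as follows.

* A tree has one more vertex than it has edges. Marking a vertex, and subtracting the sum with a marked edge, gives $\Sigma_0$.
* Cycles give $\sum_k\mathrm{tr}(-u\Theta A)^k/(2k)=\Sigma_1$.
* For $\ell\ge2$, summing over chains of vertices of degree two replaces $uA$ by $R$ and gives (6).

The series $\hat F$ satisfies a heat equation by definition. Since $A_{ii}=0$, Leibniz's rule also gives

$$\hbar\,\partial_i\hat F=\sum_k\frac{M^{(k)}(h_i)}{k!}(\hbar\,\partial_{a_i})^k\hat F .$$

Divide both equations by $\hat F$ and express moments through cumulants. The result is

$$\hat m_i=\sum_r\hbar^r\mathcal C_{i,r}[\hat m],\qquad\partial_u\hat W=\frac12\sum_{i,j}A_{ij}\,(\hbar\,\partial_i\hat m_j+\hat m_i\hat m_j).\tag{23}$$

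At each order in $\hbar$, these are identities between the Taylor series of functions that are analytic on $0\le u\le1$. They therefore hold on the whole interval, order by order in $\hbar$, with $\hat W=\sum_\ell\hbar^\ell\Sigma_\ell(u,h)$.

### 5.2. Stability

By uniqueness in (5), $h_u$ is a constant vector and $\Theta=\theta I$ at $h_u$. From now on, $\mathcal O$ bounds refer to derivatives at this point.

Call a family of tensors $(X_i)$ *covariant* if every symmetry $\pi$ of $A$ carries $X_i$ to $X_{\pi(i)}$ by permuting indices. All the families of functions below are built from $A$ in an invariant way, so their derivatives at $h_u$ are covariant.

**Lemma 4.** *Let $(X_i)$ be covariant, let $\vartheta\in[c,1-c]$, and put $Y_i=X_i+\vartheta\sum_juA_{ij}X_j$.*

*(a) We have $\|X_i\|_2\le C\|Y_i\|_2$.*

*(b) Suppose that, for every $K$, the $X_i$ have decompositions as in (12) with exponent $0$, and the $Y_i$ have such decompositions with exponent $\gamma$. Then the $X_i$ have them with exponent $\gamma$.*

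*Proof.* By (4), $\sum_i\|X_i\|_2^2\le C\sum_i\|Y_i\|_2^2$. The summands do not depend on $i$, which proves (a).

For (b), use (21) with $\Theta=\vartheta I$ to write $X=QY+\mathcal EX$. Insert the decompositions $Y=T+E$ and $X=T'+E'$. The entries of $QE+\mathcal EE'$ are $O(z^{C-K})$, with an exponent $C$ that does not depend on $K$. Also

$$\sum_i\|(QT+\mathcal ET')_i\|_2^2=O(Nz^{-2\gamma}).$$

So the required decomposition exists for at least one $i$. Covariance transfers it to all $i$. ∎

Put $m^{(\ell)}=\nabla\Sigma_\ell(u,\cdot)$, and regard $s$ and $\tau$ as functions of $h$. We claim that

$$m_i^{(\ell)}=\mathcal O(z^{-\ell/2}),\quad\text{with }E=0\text{ in (12)}.\tag{24}$$

For $\ell=0$ we have $m^{(0)}=s$. Differentiate (5) $n$ times. The tensor $\nabla^ns_i+\theta\sum_juA_{ij}\nabla^ns_j$ equals $-\theta e_i$ if $n=1$. If $n>1$, it is a sum of tensor products of lower derivatives of $\tau_i$, with bounded coefficients. Induction on $n$ and Lemma 4(a) give the claim.

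For $\ell\ge1$, (23) expresses $m_i^{(\ell)}-M'(\tau_i)\,a_i\cdot m^{(\ell)}$ as a finite linear combination of terms

$$M^{(k)}(\tau_i)\prod_q\partial_{a_i}^{r_q}\big(a_i\cdot m^{(\ell_q)}\big),\qquad\sum_q(r_q+\ell_q)=\ell,\quad\ell_q<\ell .\tag{25}$$

By induction on $\ell$, each term is $\mathcal O(z^{-\ell/2})$ with $E=0$. A further induction on the number of derivatives, again using Lemma 4(a), proves (24).

Fix $L'\ge1$, and put $\tilde W=\sum_{\ell\le L'}\Sigma_\ell(u,\cdot)$ and $\tilde m=\nabla\tilde W$. In $\sum_{r\le L'}\mathcal C_{i,r}[\tilde m]$, expand each $M^{(k)}$ about $\tau_i$ to order $L'$. This produces products of the form shown in (25). By (23), those with $\sum_q(r_q+\ell_q)\le L'$ add up to $\tilde m_i$. The other products and the Taylor remainders are $\mathcal O(z^{-(L'+1)/2})$ by (24). Thus

$$\tilde m_i=\sum_{r\le L'}\mathcal C_{i,r}[\tilde m]+\mathcal O(z^{-(L'+1)/2}).\tag{26}$$

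Let $f=m-\tilde m$. By (13) and (24), $f_i=\mathcal O(1)$. We have

$$\mathcal C_{i,0}[m]-\mathcal C_{i,0}[\tilde m]=-\vartheta_i\,a_i\cdot f,\qquad\vartheta_i=-\int_0^1M'(\beta_i-y\,a_i\cdot f)\,dy=\mathcal O(1).$$

The value $\vartheta_i(h_u)$ does not depend on $i$ and is bounded away from $0$ and $1$.

Suppose that $f_i=\mathcal O(z^{-\gamma})$ for some $\gamma\le L'/2$. By (15), $\mathcal C_{i,r}[m]-\mathcal C_{i,r}[\tilde m]=\mathcal O(z^{-\gamma-1/2})$ for $r\ge1$. Subtracting (26) from Lemma 3 gives

$$f_i+\vartheta_i\,a_i\cdot f=\mathcal O(z^{-\gamma-1/2}).$$

Apply Lemma 4(b) to $\nabla^nf_i$ for $n=0,1,2,\dots$ in turn. Terms in which a derivative falls on $\vartheta_i$ involve only lower derivatives of $f$, whose bounds have already been improved. We obtain $f_i=\mathcal O(z^{-\gamma-1/2})$. Starting from $\gamma=0$, finitely many repetitions give $f_i=\mathcal O(z^{-(L'+1)/2})$.

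By (23) and (24), $\tilde W$ satisfies (17) at $h_u$ up to an error $O(Nz^{-L'/2})$. Together with the bound on $f$, this gives

$$\frac d{du}\big[(W-\tilde W)(u,h_u)\big]=O(Nz^{-L'/2}).$$

The difference vanishes at $u=0$. Integrating up to $u=1$, we find for large $z$ that

$$\ln\langle\mathcal N\rangle=N\ln2+\sum_{\ell\le L'}\Sigma_\ell+O(Nz^{-L'/2}).\tag{27}$$

### 5.3. The size of a diagram

We now take $u=1$ and $h=0$. The absolute row sums of $R$ are not controlled by (4), so a spanning-tree estimate alone does not bound the diagrams. We combine it with the idea of Mingo and Speicher [19] of reading a graph sum as a product of operators.

**Lemma 5.** *In a homogeneous model satisfying (3), every connected multigraph $\Gamma$ of cycle rank $\ell$ satisfies*

$$\Big|\sum_{(i_v)}\prod_{\{v,w\}}R_{i_vi_w}\Big|\le C_{b,\Gamma}\,Nz^{-\ell}.$$

*Proof.* By homogeneity, fixing the site of one vertex divides the sum by $N$. So the sum divided by $N$ factorizes across any bridge, and the bridge contributes $\sum_jR_{ij}\in[0,b]$. We may therefore assume that $\Gamma$ has no bridge.

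Write $R=A+AZA$, where $Z=-\theta(I+\theta A)^{-1}$ has bounded norm, and expand the product. In each term, call an edge *short* if it carries $A$ and *long* if it carries $AZA$. The components of the spanning subgraph of short edges are called *clusters*. Contracting the clusters leaves a connected multigraph $\Gamma'$ without bridges.

We prove the bound for all such diagrams with $\Gamma'$ bridgeless, by induction on the number of long edges. For the induction we allow each cluster to carry an extra weight of modulus at most one, depending on the sites of its vertices.

If there is no long edge, bound the $\ell$ edges outside a spanning tree by $b/z$, and sum along the tree using (3). If a long edge has both ends in one cluster, its factor is $O(1/z)$. We extract $C/z$, absorb the rest into the weight, and delete the edge. This lowers the cycle rank by one.

Otherwise, take an end block of $\Gamma'$. Let $c_0$ be its cut vertex, or any of its vertices if the block is all of $\Gamma'$. The block is 2-connected or is a bundle of at least two parallel edges. By the $st$-numbering theorem [20], its vertices can be ordered $c_0,c_1,\dots,c_r$ so that $c_r$ is adjacent to $c_0$ and each intermediate vertex has both an earlier and a later neighbor.

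Orient one edge from $c_r$ to $c_0$, and all other edges of the block in increasing order. Each $c_q$ with $q\ge1$ now has an incoming and an outgoing edge. Let $d_q$ be the degree of $c_q$ in the block, and let $\ell_q$ be the cycle rank of the cluster $c_q$.

For $q\ge1$, attach to $c_q$ the adjacent factor $A$ of each of its long edges, and sum over the sites of the cluster. This gives a tensor with $d_q$ indices. Fix $k\ge1$ of these indices and sum the absolute values over the others. The result is $O(z^{-\ell_q-k+1})$. To see this, root a spanning tree at one fixed index, and bound the other $k-1$ fixed legs and the $\ell_q$ surplus edges by $b/z$.

The norm of a matrix is at most the geometric mean of its largest absolute row and column sums. As an operator from its incoming to its outgoing indices, the tensor therefore has norm $O(z^{-\ell_q-d_q/2+1})$.

Now fix the sites in $c_0$. Its $d_0$ legs become columns of $A$, each of norm $O(z^{-1/2})$. To sum over the rest of the block, start with the tensor product of the outgoing columns. Apply the operators of $c_1,\dots,c_r$ in this order, with a factor $Z$ on each long edge. Finally, pair the result with the incoming column. The sum is thus $O(z^{-\ell'})$, where

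$$\ell'=\sum_{q\ge1}\ell_q+\frac12\sum_{q\ge0}d_q-r .$$

This is exactly the cycle rank lost by deleting $c_1,\dots,c_r$. We extract $Cz^{-\ell'}$, absorb the rest into the weight of $c_0$, and apply the induction hypothesis. ∎

Lemma 5 gives $\Sigma_\ell=O(Nz^{-\ell})$ for $\ell\ge2$ and all $z\ge1$. For $\ell=1$ the same bound follows from $\mathrm{tr}A=0$ and $\mathrm{tr}A^2\le Nb^2/z$. For large $z$, Theorem 2 now follows from (27) with $L'=2L+2$. For bounded $z$ it holds because all terms are $O(N)$. ∎

## 6. Interaction Patterns

For a regular model, the solution of (5) at $(1,0)$ is constant. With $b=p-1$ it satisfies $s=M(bs)$ and $\theta=ps^2$. The parameter in (2) is $t=bs/\sqrt2$, and $\ln2+\Sigma_0/N=\alpha_0$. Theorem 1 becomes

$$\frac1N\ln\langle\mathcal N\rangle=\alpha_0-\frac1{2N}\ln\det(I+\theta A)+O(z^{-2}).\tag{28}$$

For a fixed translation invariant model of finite range on growing cubic tori, the left side has a limit. To see this, let $P(\Lambda)$ be the probability that the stabilities of the infinite system are nonnegative on $\Lambda$. Slepian's inequality makes $\ln P$ superadditive, so $|\Lambda|^{-1}\ln P(\Lambda)$ converges along cubes. The probability for the torus lies between $2^{-o(N)}P(\Lambda)$ and $P(\Lambda)$, for a cube $\Lambda$ with $N-o(N)$ sites. Our estimates are uniform in $N$, so they apply to this limit as well.

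For a uniform model, $\mathrm{tr}A^2=Nb^2/z$. The eigenvalues $\xi_k$ of $A$ therefore define a probability measure $\nu_A$ on $[-1,b]$. We put

$$\nu_A=\frac z{Nb^2}\sum_k\xi_k^2\,\delta_{\xi_k},\qquad\psi(\xi)=\int_0^\theta\frac{y\,dy}{1+y\xi}.$$

**Corollary 1.** *Fix $p\ge2$. Every uniform model satisfies*

$$\frac1N\ln\langle\mathcal N\rangle=\alpha_0+\frac{\alpha_1(A)}z+O(z^{-2}),\qquad\alpha_1(A)=\frac{b^2}2\int\psi\,d\nu_A ,$$

*and*

$$0<\alpha_1^-:=\frac{b^2}2\psi(b)\ \le\ \alpha_1(A)\ \le\ \alpha_1^+:=\frac{b^2}{2p}\big[b\,\psi(-1)+\psi(b)\big].$$

*For every $p$, there are two sequences of uniform models with the same $N$ and $z\to\infty$ along which $\alpha_1(A)$ has different limits. For $p\ge3$ we have $\alpha_1^+<\alpha_1^*$, so (2) fails along every sequence of uniform models with $z\to\infty$.*

*Proof.* The formula follows from (28), because $\mathrm{tr}A=0$ and $\xi^2\psi(\xi)=\theta\xi-\ln(1+\theta\xi)$.

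The function $\psi$ is positive, decreasing and convex on $[-1,b]$. Monotonicity gives the lower bound. The mean of $\nu_A$ is nonnegative because $\mathrm{tr}A^3\ge0$. Bounding $\psi$ by its chord therefore gives the upper bound.

For the two sequences we take couplings of equal variance.

* Take disjoint copies of the complete $p$-spin model on $z+1$ spins. Here $\nu_A(\{b\})=z/(z+1)$, so $\alpha_1(A)\to\alpha_1^-$.
* Take disjoint copies of the model with $p$ classes of $z/b$ spins, in which every choice of one spin from each class interacts. Here $\nu_A=(b\,\delta_b+\delta_{-1})/p$. The resulting value of $\alpha_1(A)$ is independent of $z$ and exceeds $\alpha_1^-$. For $p=2$ it equals $\alpha_1^+$.

The numbers of copies can be chosen so that the sizes agree.

Finally, let $p\ge3$. We first show that $\theta<\frac12$. Otherwise $s\ge(2p)^{-1/2}$, so $bs\ge2/\sqrt6$ and $\Phi(bs)>\frac34$. Then

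$$1\le\sqrt{2p}\,M(bs)\le\tfrac43\sqrt{p/\pi}\;e^{-(p-1)^2/(4p)}.$$

The right side is below $0.94$ at $p=3$ and decreases for $p\ge3$, which is a contradiction. Consequently

$$\psi(-1)=\sum_{k\ge2}\frac{\theta^k}k\le\frac{\theta^2}2+\frac{\theta^3}{3(1-\theta)}<\frac{\theta^2}2+\frac\theta6 .$$

It follows that

$$\alpha_1^+<\frac{b^2\theta^2}4+\frac{b^2\theta}{12}\le\frac{b^2\theta^2}4+\frac{(p-2)\,b^2\theta}{4p}=\alpha_1^*.\qquad∎$$

The first term of $\alpha_1^*$ is $b^2\theta^2/4=\frac{b^2}2\psi(0)$. It is the correct limit for patterns with few short cycles, in the sense that $z\,\mathrm{tr}A^4/N\to0$, because then $\nu_A\to\delta_0$.

The second term can be traced to Eqs. (8) and (9) of [1]. The variance and the covariance of the stabilities contain a common factor $1-(p-1)(p-2)/(2z)+O(z^{-2})$, which cancels from the orthant probability. In [1] this factor is kept in the variance and dropped from the covariance. The omission is $O(z^{-2})$ per neighbor, and hence of order $1/z$ per site.

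**Table 1.** The coefficient of $1/z$ for uniform models.

| $p$ | 2 | 3 | 4 |
|---|---|---|---|
| lower bound $\alpha_1^-$ | 0.049 | 0.124 | 0.197 |
| few short cycles, $b^2\theta^2/4$ | 0.066 | 0.193 | 0.341 |
| upper bound $\alpha_1^+$ | 0.076 | 0.227 | 0.400 |
| prediction $\alpha_1^*$ of [1] | 0.066 | 0.339 | 0.779 |

Theorem 2 gives the further coefficients. We illustrate this on the model of Tanaka and Edwards.

**Corollary 2.** *Consider nearest-neighbor pair interactions of equal variance on the $d$-dimensional hypercubic torus of side at least $7$, and let $z=2d$. Then*

$$\frac1N\ln\langle\mathcal N\rangle=\alpha_0+\frac{\theta^2}{4z}+\frac{\alpha_2}{z^2}+O(z^{-3}),$$

*where $s=M(s)$, $\theta=2s^2$ and*

$$\alpha_2=\frac{3\theta^4}8+\frac{\theta^2}8\Big(M'''(s)+\frac{M''(s)^2}{1+\theta}\Big)+\frac{M''(s)^2}{12}\approx0.0364 .$$

*Proof.* Count closed walks. For $k=1,3,5$ we have $\mathrm{tr}A^k=0$. For $k=2,4,6$, the quantity $N^{-1}\mathrm{tr}A^k$ equals $z^{-1}$, $3z^{-2}-3z^{-3}$ and $O(z^{-3})$, respectively. Taylor's formula on $[-1,1]$ gives

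$$\frac{\Sigma_1}N=\frac{\theta^2}{4z}+\frac{3\theta^4}{8z^2}+O(z^{-3}).$$

The three diagrams of cycle rank two give

$$\frac{\Sigma_2}N=\frac{M'''(s)}8R_{ii}^2+\frac{M''(s)^2}8R_{ii}^2\sum_jR_{ij}+\frac{M''(s)^2}{12}\sum_jR_{ij}^3 .$$

Here $\sum_jR_{ij}=1/(1+\theta)$. The traces above show that $R_{ii}=-\theta/z+O(z^{-2})$. They also show that $R'=R-A$ satisfies $(AR')_{ii}=O(z^{-2})$ and $(R'^2)_{ii}=O(z^{-2})$. Since $A_{ij}^2=A_{ij}/z$ and $R'_{ij}=O(1/z)$, we get $\sum_jR_{ij}^3=z^{-2}+O(z^{-3})$. Now apply Theorem 2 with $L=2$. ∎

In this example $z^2\Sigma_2/N$ tends to a positive constant, approximately $0.0106$. So the error term in Theorem 1 has the optimal order.

The three-term formula gives $0.2179$ for $d=2$ and $0.2112$ for $d=3$. The numerical extrapolations in [8] are $0.21808(2)$ and $0.21125(1)$. The first two terms alone give $0.2156$ and $0.2102$.

## 7. Conclusion

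For Gaussian spin glasses satisfying (3), the mean-field equations and a single determinant fix $N^{-1}\ln\langle\mathcal N\rangle$ up to $O(z^{-2})$. In homogeneous models, each further loop improves the error bound by a factor $1/z$, uniformly in the system size.

For uniform models of large connectivity, this confirms the qualitative conclusion of [1] that a finite range increases the mean number of metastable states. The size of the increase is not determined by $N$, $p$ and $z$, however. It depends on the spectrum of the interaction pattern already at order $1/z$.

We have not addressed the convergence of the loop series, or its higher orders for inhomogeneous patterns. Our results concern $\ln\langle\mathcal N\rangle$, and a corresponding expansion of $\langle\ln\mathcal N\rangle$ would require further arguments.
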